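\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{The Optimal Policy for Playlists of Normal and Viral Items Is Not Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Meshram, Gopalan and Manjunath model playlist creation as a restless bandit with hidden two-state arms of two types. The appeal of a normal item drops when it is played and then recovers. The appeal of a viral item jumps when it is played and then fades. Both types have a closed-form Whittle index. We ask whether an optimal playlist must eventually repeat. If all items have the same type, some optimal playlist does. If the types are mixed, optimal playlists can carry out arbitrary computations. For every rational discount factor we construct one fixed catalogue, with rational parameters, for which no algorithm can take a rational belief vector and return an optimal item. For the same catalogue it is undecidable whether a belief vector admits an eventually periodic optimal playlist.

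\keywords{restless multi-armed bandit; playlists; recovering rewards; periodic schedules; undecidability}
\end{abstract}

\section{Introduction}

A listener tires of some songs and gets hooked on others. Meshram, Gopalan and Manjunath \cite{MGM} capture both effects in a restless multi-armed bandit whose arms, called normal and viral items, have two states and three parameters each. Playing an item resets its state. The beliefs therefore evolve deterministically, and the expected reward of an item is a constant plus a single exponential in the time since its last play.

With finitely many items and nothing to learn, one would expect the best playlist to settle into a rotation. We show that this is right for normal items alone and for viral items alone, but wrong for mixtures.

The reason is the following. Suppose that a normal item and a viral item have to be played together. The normal item carries a penalty from its last play, and the viral item carries a bonus. Both fade, at different rates, and a planner who discounts the future waits just until the bonus exceeds the penalty. The length of this wait is proportional to the time between the previous plays of the two items. Hence an optimal playlist can multiply the length of a pause by a constant. Since time is discrete, it can also detect remainders. These two operations suffice for universal computation. Most of our work goes into enforcing ``played together'' in a model that has no constraints at all.

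\subsection{Related Literature}

Restless bandits were introduced by Whittle \cite{Whittle} and are PSPACE-hard \cite{PT}. In \cite{MGM}, normal and viral arms are shown to be indexable and the index policy is compared numerically with the myopic policy. The optimal policy for several arms is not studied there.

Rewards that depend on the time since the last play have since been studied widely. Kleinberg and Immorlica \cite{KI} give an approximation scheme for the average reward when recovery is concave and increasing. Hardness of exact planning is shown in \cite{Basu,Cella,KM}, and the closely related pinwheel problem was recently proved PSPACE-complete by Fotakis et al.\ \cite{Fotakis}. Their reduction has jobs that drift through a periodic calendar of available slots, as our construction does. All these results are complexity lower bounds, and they are compatible with periodic optimal schedules that can be found by search.

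Dimitrova et al.\ \cite{Robot} consider exponentially recovering rewards on a graph and ask whether finite memory suffices for the average reward. Aperiodic optimal strategies were recently found in solvency games \cite{Solvency}, which are a different model.

For general partially observable decision processes, Madani, Hanks and Condon \cite{MHC} proved that discounted planning is undecidable. They encode a probabilistic automaton in the transition matrices. That method is not available here, since the arms are independent, have two states, and are erased by every play.

We borrow three ideas. The first is the arithmetic encoding of counter machines, due to Minsky \cite{Minsky} and Conway \cite{Conway}. The second is that comparing clocks of different rates allows multiplication, which is known from hybrid automata \cite{Alur}. There the comparisons are built into the model, whereas here they must arise from optimality. The third is the classical use of recursively inseparable sets to rule out a computable choice.

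\subsection{Contributions}

\begin{enumerate}
\item In Section~\ref{sec:single} we show that a catalogue with one type of item always has an eventually periodic optimal playlist.
\item In Section~\ref{sec:construction} we construct, for any rational discount factor, a mixed catalogue whose optimal playlists simulate a universal counter machine. The input is carried by the initial belief alone.
\item In Section~\ref{sec:main} we deduce that this catalogue has no computable optimal policy. Testing whether an item is optimal is $\Pi^0_1$-complete, and the existence of an eventually periodic optimal playlist is undecidable.
\end{enumerate}
We know of no earlier undecidability result for bandits whose rewards depend only on the time since the last play. The lemmas are proved in the Appendix.

\section{Preliminaries and Model Description}
\label{sec:model}

A \emph{catalogue} consists of $N$ items. Item $i$ has a hidden state in $\{0,1\}$ and parameters $0<p_i<1$ and $0<\rho_{i,0}<\rho_{i,1}<1$. Exactly one item is played in each time slot, and an item played in state $j$ earns $\rho_{i,j}$ in expectation. A \emph{normal} item (type A in \cite{MGM}) goes to state $0$ when played, and otherwise moves from $0$ to $1$ with probability $p_i$. A \emph{viral} item (type B) goes to state $1$ when played, and otherwise moves from $1$ to $0$ with probability $p_i$. There are no other transitions. Rewards are discounted by $\beta\in(0,1)$.

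Let $\pi_i$ be the belief that item $i$ is in state $0$. Its \emph{warmth} is $x_i=\pi_i$ if it is normal and $x_i=1-\pi_i$ if it is viral. With $q_i=1-p_i$, playing item $i$
\begin{equation}
\text{earns } h_i+c_ix_i,\qquad\text{sets } x_i\leftarrow1,\qquad\text{and sets } x_j\leftarrow q_jx_j\ \ (j\ne i).
\label{eq:model}
\end{equation}
Here $(h_i,c_i)=(\rho_{i,1},\rho_{i,0}-\rho_{i,1})$ for a normal item and $(h_i,c_i)=(\rho_{i,0},\rho_{i,1}-\rho_{i,0})$ for a viral item. Thus normal means $c_i<0$ and viral means $c_i>0$.

An observed reward only concerns a state that has just been overwritten. It therefore suffices to optimise over \emph{playlists}, that is, infinite sequences of items. By compactness an optimal playlist exists from each $x\in[0,1]^N$, and its tails are optimal from the states that it reaches. The optimal value $V(x)$ is Lipschitz in $x$. An item is \emph{optimal at $x$} if it begins an optimal playlist.

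Applying one increasing affine map to all rewards does not change the optimal playlists. We may therefore use any rational $h_i$ and $c_i\neq0$ in \eqref{eq:model}, and rescale the rewards into $(0,1)$ afterwards.

\section{Catalogues with One Type of Item}
\label{sec:single}

\begin{theorem}[Eventual periodicity]
\label{thm:single}
If all items are normal, or all items are viral, then from every initial belief some optimal playlist is eventually periodic.
\end{theorem}

\begin{proof}
Fix an optimal playlist. Suppose first that all items are viral. Among the items played infinitely often, let $i$ maximise $\rho_{i,1}$. Take a play of $i$ after all the finitely played items have disappeared, and play $i$ forever from there. No reward decreases.

Now suppose that all items are normal. Let $O$ be a maximal set of items, possibly empty, that is avoided by arbitrarily long stretches of the playlist. By maximality there is an $L$ such that every stretch of length $L$ avoiding $O$ contains all the other items. Write states as $(y,z)$, where $z$ lists the warmths in $O$. After the first $L$ slots of a stretch avoiding $O$, the vector $y$ lies in a fixed set of size at most $L^N$. So $y$ repeats within the last $L^N+1$ slots of every long such stretch.

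By the pigeonhole principle there are a fixed $y$ and a fixed nonempty word $w$ avoiding $O$ such that the playlist goes from $(y,z_k)$ to $(y,z'_k)$ by playing $w$, where $z_k,z_k'\to0$. If $r$ is the reward of $w$ from $y$, then
\[
V(y,z_k)=r+\beta^{|w|}V(y,z_k').
\]
In the limit, $V(y,0)=r/(1-\beta^{|w|})$. All $c_i$ are negative, so $V(y,z_k)\le V(y,0)$. Repeating $w$ forever from $(y,z_k)$ earns $r/(1-\beta^{|w|})$, and is therefore optimal.
\qed
\end{proof}

\section{Towards a Universal Catalogue}
\label{sec:construction}

We pass from a counter machine to an arithmetic program, from the program to a waiting problem, and from the waiting problem to a catalogue.

\subsection{Cyclic programs}

A \emph{cyclic program} is a finite list of lines $(\nu,\alpha)$, where $\nu\ge2$ and $\alpha\nu$ are integers and $\alpha>1$. It acts on a register holding a positive integer $y$. The lines are visited in cyclic order forever, starting with the first. If $\nu\mid y$, the line \emph{fires} and replaces $y$ by $\alpha y$. Otherwise it does nothing. Let $(\varphi_\iota)$ be a standard enumeration of the partial recursive functions.

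\begin{lemma}
\label{lem:program}
There are a cyclic program with distinguished lines $H_0,H_1$ and a computable map $\iota\mapsto y_\iota$ such that the following holds on input $y_\iota$.
\begin{enumerate}
\item If $\varphi_\iota(\iota)$ is undefined, there are infinitely many firings, but neither $H_0$ nor $H_1$ fires.
\item If it is defined and $j=\min\{1,\varphi_\iota(\iota)\}$, there are finitely many firings, $H_j$ fires, and $H_{1-j}$ does not.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:program}. We fix this program from now on.

\subsection{A waiting problem}
\label{sec:waiting}

Choose an integer $M\ge4$ with $M>1+\alpha$ for all lines, and put $\sigma=1/M$ and $\ell=2M^3$. Give each line a \emph{round} of $\ell+4$ steps. The steps of all rounds, taken in order, form a cycle of \emph{positions} $0,\dots,m-1$. Step $\ell+2$ of a round has two \emph{moves}, called yes and no. Every other step has one move.

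Each move $e$ has a set $T(e)$ of \emph{timers}, which will become viral items. Timer $b$ has a \emph{slope} $\kappa_b$ and a \emph{rate} $r_b=\kappa_b/(1+\kappa_b)$. For the line $(\nu,\alpha)$ put $\kappa=M-1-1/\nu$, and introduce the distinct timers listed in Table~\ref{tab:timers}. Each belongs to two moves: one that \emph{arms} it and one that \emph{reads} it. Steps $-1$ and $0$ mean the last two steps of the preceding round.

\begin{table}
\centering
\caption{The timers of one round. The last column anticipates Lemma~\ref{lem:urgent}.}
\label{tab:timers}
\begin{tabular}{|l|c|l|c|}
\hline
Read at step & Slope & Armed at step & Resulting gap\\
\hline
$s\in\{1,\dots,\ell,\ell+3\}$ & $1$ & $s-2$ & $y$\\
$\ell+1$ & $\kappa$ & $\ell-1$ & $\lfloor\kappa y\rfloor$\\
$\ell+2$, no & $1/\kappa$ & $\ell$ & $y$\\
$\ell+2$, yes & $1/(1+\kappa)$ & $\ell-1$ & $y$\\
$\ell+4$ & $1$ & $\ell+2$, no & $y$ after no\\
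$\ell+4$ & $\alpha$ & $\ell+2$, yes & $\alpha y$ after yes\\
\hline
\end{tabular}
\end{table}

There are two more timers of slope $1$, the \emph{flags}. Flag $j\in\{0,1\}$ belongs only to the yes move of $H_j$. All slopes lie in $(1/M,M-1)$, and no timer belongs to moves at two consecutive positions. Number the timers $1,\dots,B$, beginning with those read by yes moves. Let $D$ be a common denominator of $\sigma$ and the rates, and let $E=\lceil4/\min_b r_b\rceil$.

Time in the waiting problem is counted in \emph{frames}. A \emph{run} is a finite or infinite sequence of moves, at positions $0,1,2,\dots$ modulo $m$, made in frames $0<n_1<n_2<\cdots$. The \emph{gap} of a move is the number of frames since the preceding move, and making $e$ \emph{uses} the timers in $T(e)$.

On input $y$ the run has a fixed \emph{prehistory}. Moves at positions $0,\dots,m-1$ were made in frames $-(m-1)y,\dots,-y,0$, choosing no wherever there is a choice. The flags count as last used in frame $0$.

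Consider the moment just after a move. Let $a_b$ be the number of frames since timer $b$ was last used. Call $b$ \emph{available} if it belongs to a move at the next position. Put
\[
\mu_b(g)=r_b(a_b+g),\qquad \mu(g)=\min\{\mu_b(g): b\text{ is available}\}.
\]

\begin{definition}[Urgent choice]
The choice of the next gap $g$ and move $e$ is \emph{urgent} if the following hold.
\begin{enumerate}
\item $\mu(g)<g+\sigma$, and $\mu(g')>g'+\sigma$ for all $1\le g'<g$.
\item If the position has two moves, then either $\mu(g)$ is attained only by the timer read by $e$, or $e$ is yes and $\mu(g)$ is attained exactly by the two timers read at this position.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:urgent}
For each input there is an infinite run in which every choice is urgent. This \emph{urgent run} follows the program. If the register is $y$ when a line is visited, then the gaps in the corresponding round are those of Table~\ref{tab:timers}, and yes is chosen if and only if the line fires.
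\end{lemma}
The proof is in Appendix~\ref{app:urgent}. We next attach payoffs. A move $e$ made in frame $n$ with gap $g$ pays
\begin{equation}
\gamma^n\Big(\sum_{b\in T(e)}u_b\,\epsilon^{\mu_b(g)}-u\,\epsilon^{g+\sigma}\Big),
\qquad 0<\gamma\le\epsilon^E.
\label{eq:payoff}
\end{equation}
The coefficients $u_b,u$ may depend on the move and on the history. For $C\ge1$, call them \emph{$C$-admissible} if they always lie in $[1/C,C]$ and if, at a position with two moves, the coefficient of the timer read by yes is always at least twice that of the timer read by no.

\begin{lemma}
\label{lem:waiting}
For each $C$ there is an $\epsilon_0(C)\in(0,1)$ with the following property. For all $0<\epsilon<\epsilon_0(C)$, all $C$-admissible coefficients and all inputs, the urgent run is the only run of maximum total payoff.
\end{lemma}
The proof is in Appendix~\ref{app:waiting}.

\subsection{The calendar}

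Fix a rational $\beta\in(0,1)$. We will choose a large integer $S$, put $d=3mS$, and choose a multiple $P\ge8Sd$ of $d$. Frame $n$ consists of the slots $nP,\dots,(n+1)P-1$. Its slot $nP+kd+z$, with $0\le z<d$, has \emph{level} $k$ and \emph{offset} $z$.

Each position $s$ has an idle \emph{route} and one route for each of its moves. A route is a sequence of slots in a frame, starting at level $0$ and offset $3sS$. For $j=1,\dots,5$, its $j$th group of $S$ increments all equal $d+\chi_j$, and all later increments equal $d$. Here
\[
\chi=\begin{cases}
(0,0,0,0,0)&\text{for the idle route,}\\
(1,0,0,1,1)&\text{for the first move,}\\
(1,1,0,0,1)&\text{for the second move, if there is one.}
\end{cases}
\]
An idle route enters the next frame at the starting slot of position $s$. A move route enters it at that of position $s+1$ modulo $m$. Concatenations of routes therefore correspond to runs. Between levels $2S$ and $3S$, the routes have constant, distinct offsets that are divisible by $S$.

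Number the routes $1,\dots,\Omega$, put $\Lambda=8+2(B+\Omega)$, and assume $S\ge10\Lambda$. The viral items of the catalogue form a \emph{ladder}, indexed in order of their integer \emph{thresholds} $L_1<L_2<\cdots$. They are:
\begin{itemize}
\item an item with threshold $3$;
\item for each $b\le B$, timer $b$ with threshold $7+2b$, and another item with threshold $8+2b$;
\item for each route $\omega$, a \emph{toll item} with threshold $7+2(B+\omega)$.
\end{itemize}
The toll items will be used to make all routes equally attractive, apart from the terms \eqref{eq:payoff}.

A \emph{station} of length $L$ on a route at level $k$ consists of the $L$ slots just before the route's slot at that level. The following slots of each frame are \emph{open}, and all others are \emph{closed}.
\begin{enumerate}
\item The slots of all routes.
\item Three \emph{padding} slots on each side of every pair of adjacent route slots.
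\item A station of length $7+2b$ at level $2S+4b$ on the route of each move that contains timer $b$.
\item A station of length $2$ at level $2S+4(B+1)$ on each move route.
\item A station of length $7+2(B+\omega)$ at level $2S+4(B+1+\omega)$ on each route $\omega$.
\item For each ladder item $j$ that is not a timer, a \emph{refresh interval} of $L_j$ slots, starting at level $5S+2j$ and offset $S$.
\end{enumerate}
Cut the sequence of open slots wherever two consecutive ones are at least $S/2$ apart. The pieces are called \emph{clusters}.

\begin{lemma}
\label{lem:calendar}
The calendar has the following properties.
\begin{enumerate}
\item An open slot $t$ is a route slot if one of $t-d,t-d-1$ is open and one of $t+d,t+d+1$ is open.
\item A sequence of route slots with increments in $\{d,d+1\}$ is part of a concatenation of routes.
\item A cluster is a single route slot, two non-adjacent route slots, a padded pair, a station with its route slot, or a refresh interval.
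\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:calendar}.

The calendar will be enforced by normal items. The \emph{delays} of an item are the differences between the slots of its consecutive plays. A final play is followed by the delay $\infty$.

\begin{lemma}
\label{lem:pacing}
Let $G=\{k\}$ or $G=\{k,k+1\}$ with $k\ge2$, and let $\Theta>0$. There are a normal item with rational parameters, a number $v$, and a function $f$ with $f=0$ on $G$ and $f\ge\Theta$ elsewhere on $\{1,2,\dots,\infty\}$, such that the following holds. If the item was last played in slot $s_0$ and is then played in slots $s_1<s_2<\cdots$, the total discounted reward of these plays is
\[
v\beta^{s_0}-\sum_{i\ge0}\beta^{s_i}f(s_{i+1}-s_i).
\]
\end{lemma}
The proof is in Appendix~\ref{app:pacing}. For each residue class of closed slots modulo $P$ we include one such item with $G=\{P\}$, called a \emph{metronome}. We include one more with $G=\{d,d+1\}$, called the \emph{walker}.

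\subsection{The catalogue and its optimal playlists}

The remaining items are called \emph{fillers}. They are the ladder items and two normal items, the \emph{spacer} and the \emph{brake}. The brake will supply the negative term of \eqref{eq:payoff}. Choose a rational $\lambda\in(0,1)$ with $\lambda^{DE}\ge\beta$, and put
\[
\epsilon=\lambda^{DP},\qquad\gamma=\beta^P,\qquad
w_L=\sum_{i=1}^{L-1}\beta^i,\qquad\eta_j=\frac{w_{L_j-1}+w_{L_j}}2 .
\]
Then $\gamma\le\epsilon^E$. The parameters of the fillers are in Table~\ref{tab:fillers}.

\begin{table}
\centering
\caption{The fillers. Ladder item $j$ earns $R_j$ at warmth $1$.}
\label{tab:fillers}
\begin{tabular}{|l|c|c|l|}
\hline
Item & $h$ & $c$ & $q$\\
\hline
spacer & $0$ & $-2$ & $q_0$\\
brake & $-1$ & $-\epsilon^\sigma$ & $\lambda^D$\\
ladder item $j$ & $-\eta_jR_j$ & $(1+\eta_j)R_j$ & $\lambda^{Dr_b}$ for timer $b$, otherwise $q_0$\\
\hline
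\end{tabular}
\end{table}

Suppose that the metronomes occupy their closed slots and the walker follows a concatenation of routes. The maximal intervals of remaining slots are called \emph{blocks}, and have length at most $\Lambda$. The \emph{standard filling} of a block of length $L$ is:
\begin{itemize}
\item the spacer, if $L=1$;
\item the spacer followed by the brake, if $L=2$;
\item $L$ plays of the last ladder item with threshold at most $L$, if $L\ge3$.
\end{itemize}
A station of length $L$ gives a block of length $L$ if the walker takes its route, and one of length $L+1$ otherwise. A padded pair gives one block of length $8$, or two of lengths $3$ and $4$. Hence, with standard fillings, the brake is played once in each frame that contains a move, and timer $b$ fills one block in each frame whose move contains $b$. They are played nowhere else.

The playlist starts in slot $t_0=6Sd+3S$, and slot $t$ has weight $\beta^t$. We define the initial warmth vector $x(y)$ for input $y$. Start from zero warmths at the beginning of frame $-(m-1)y$. Play up to slot $t_0-1$ in the manner just described, with the walker making the moves of the prehistory. Then give each flag the warmth $\xi=(\eta_j+1/R_j)/(1+\eta_j)$, where $j$ is its ladder index. Either flag then earns exactly $1$ in slot $t_0$. This slot is both a block and a cluster.

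\begin{definition}[Standard playlist]
A playlist from $x(y)$ is \emph{standard} if it begins with a flag, the metronomes occupy exactly their closed slots, the walker continues along a concatenation of routes, and every block after $t_0$ has its standard filling.
\end{definition}
A standard playlist is determined by its first flag and a run.

We now choose the constants. Put
\[
\delta=\tfrac14\beta^{2\Lambda},\qquad\Gamma=2\Lambda/\delta,\qquad\zeta=\tfrac14\beta(1-\beta)^2 .
\]
Set $R_0=1$, and $R_j=\Gamma^j$ for all ladder items other than toll items. This fixes the parameters $c_b,q_b$ of each timer $b$, and gives $\beta/2\le\xi<1$ for both flags. Next take $S\ge10\Lambda$ so large that, for all timers $b,b'$,
\begin{equation}
c_bq_b^{S/2-1}\le\zeta,\qquad \beta^{-d}c_b\ge2c_{b'},\qquad\beta^{-d}\ge\Gamma .
\label{eq:S}
\end{equation}
Put $C=2\beta^{-15Sd}\max_bc_b$. Then take $P$ so large that $\epsilon<\epsilon_0(C)$ and $\epsilon^\sigma\le\zeta$.

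The \emph{base reward} of a frame in a standard playlist is the reward of the fillers in that frame, discounted to its first slot, with one change. The brake and the timers are given warmth $0$ at their first play in a block.

\begin{lemma}
\label{lem:tolls}
There are rational values of $q_0\in(0,1)$ and of $R_j$ for the toll items such that:
\begin{enumerate}
\item $R_j\ge\Gamma R_{j-1}$ for all $j$;
\item $|c|\,q_0\le\zeta$ for the spacer and for all ladder items other than timers;
\item all frames $n\ge1$ of all standard playlists have the same base reward.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:tolls}. Finally, let $F$ bound the absolute rewards of the fillers, and build the metronomes and the walker with
\begin{equation}
\Theta>2F\beta^{-2d-2}/(1-\beta).
\label{eq:Theta}
\end{equation}
The catalogue is now complete. Its parameters are rational and do not depend on $y$. The vector $x(y)$ is rational and is computable from $y$.

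\begin{lemma}
\label{lem:standard}
Every optimal playlist from $x(y)$ is standard.
\end{lemma}

\begin{lemma}
\label{lem:value}
The value of a standard playlist from $x(y)$ is a constant plus the total payoff \eqref{eq:payoff} of its run, with $C$-admissible coefficients. The constant depends neither on the run nor on the first flag. The choice of the first flag affects only the coefficient of each flag at its first use in the run. That coefficient is strictly larger if this flag began the playlist.
\end{lemma}
The proofs are in Appendices~\ref{app:standard} and~\ref{app:value}.

\section{Noncomputability of the Optimal Policy}
\label{sec:main}

\begin{theorem}[No computable optimal policy]
\label{thm:main}
For every rational $\beta\in(0,1)$ there is a catalogue of normal and viral items, with rational parameters, for which the following hold. In each case the input is a rational belief vector.
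\begin{enumerate}
\item No algorithm returns an optimal item on every input.
\item For a certain fixed item, deciding whether it is optimal is $\Pi^0_1$-complete.
\item It is undecidable whether an eventually periodic optimal playlist exists. In particular, some inputs have none.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the catalogue of Section~\ref{sec:construction} and the initial state $x(y_\iota)$. For $j\in\{0,1\}$, let $A_j$ be the standard playlist that begins with flag $j$ and follows the urgent run. By Lemmas~\ref{lem:waiting} and~\ref{lem:value}, it is strictly better than every other standard playlist beginning with flag $j$. By Lemma~\ref{lem:standard}, every optimal playlist is $A_0$ or $A_1$.

By Lemma~\ref{lem:urgent}, the urgent run uses flag $j$ if and only if $H_j$ fires. Lemmas~\ref{lem:program} and~\ref{lem:value} now give two cases.
\begin{itemize}
\item If $\varphi_\iota(\iota)$ is undefined, both $A_0$ and $A_1$ are optimal.
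\item If it is defined and $j=\min\{1,\varphi_\iota(\iota)\}$, only $A_j$ is optimal.
\end{itemize}

Suppose that an algorithm always returns an optimal item. At $x(y_\iota)$ it returns a flag $\psi(\iota)\in\{0,1\}$, and $\psi$ is a total recursive function. Choose $\iota$ with $\varphi_\iota=1-\psi$. The second case gives $\psi(\iota)=1-\psi(\iota)$, a contradiction. This proves part 1.

Flag $0$ fails to be optimal at $x(y_\iota)$ exactly when $\varphi_\iota(\iota)$ is defined and nonzero, which is a $\Sigma^0_1$-complete condition. Conversely, the best value obtainable with a given first item can be computed to any accuracy by truncating the horizon. So non-optimality is recursively enumerable. This proves part 2.

If there are finitely many firings, the urgent run eventually repeats the same $m$ moves and gaps, so $A_0$ and $A_1$ are eventually periodic. Otherwise the register tends to infinity. The brake is then played infinitely often with unbounded delays, so neither playlist is eventually periodic. Thus an eventually periodic optimal playlist exists if and only if $\varphi_\iota(\iota)$ is defined. This proves part 3.
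\qed
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} concerns exact optimality. Policies within any prescribed positive error of the optimum are computable by truncation. Our catalogue is very large, and it relies on exact ties in Lemmas~\ref{lem:pacing} and~\ref{lem:tolls}. We make no claim about typical parameters.
\end{remark}

\section{Conclusion}

Normal items alone, or viral items alone, can always be played optimally in an eventual rotation. Together they can simulate any computation, and the optimal policy of one fixed catalogue is not computable, although each arm has an explicit index. We do not know the least number of items for which this happens. Our proof also leaves open whether the optimal value can be effectively compared with a given rational threshold.

\begin{thebibliography}{99}

\bibitem{Alur}
R.~Alur, C.~Courcoubetis, N.~Halbwachs, T.~A. Henzinger, P.-H. Ho, X.~Nicollin, A.~Olivero, J.~Sifakis, and S.~Yovine.
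The algorithmic analysis of hybrid systems.
\emph{Theoretical Computer Science}, 138:3--34, 1995.

\bibitem{Basu}
S.~Basu, R.~Sen, S.~Sanghavi, and S.~Shakkottai.
Blocking bandits. In \emph{Proc. NeurIPS}, 2019.

\bibitem{Cella}
L.~Cella and N.~Cesa-Bianchi.
Stochastic bandits with delay-dependent payoffs. In \emph{Proc. AISTATS}, 2020.

\bibitem{Conway}
J.~H. Conway.
Unpredictable iterations. In \emph{Proc. Number Theory Conference}, Boulder, pages 49--52, 1972.

\bibitem{Robot}
R.~Dimitrova, I.~Gavran, R.~Majumdar, V.~S. Prabhu, and S.~E.~Z. Soudjani.
The robot routing problem for collecting aggregate stochastic rewards. arXiv:1704.05303, 2017.

\bibitem{Fotakis}
D.~Fotakis, S.~Kanellopoulos, G.~Mitropoulos, A.~Pagourtzis, C.~Papadimitriou, C.~Pergaminelis, and T.~Tolias.
Pinwheel scheduling is PSPACE-complete. arXiv:2611.34869, 2026.

\bibitem{Solvency}
Q.~Guilmant, F.~Luca, R.~Mayr, J.~Ouaknine, and J.~Worrell.
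On periodic and aperiodic optimal strategies in solvency games. arXiv:2609.19438, 2026.

\bibitem{KI}
R.~Kleinberg and N.~Immorlica.
Recharging bandits. In \emph{Proc. IEEE FOCS}, pages 309--319, 2018.

\bibitem{KM}
R.~Kleinberg and A.~Mishra.
NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974, 2026.

\bibitem{MHC}
O.~Madani, S.~Hanks, and A.~Condon.
On the undecidability of probabilistic planning and related stochastic optimization problems.
\emph{Artificial Intelligence}, 147:5--34, 2003.

\bibitem{MGM}
R.~Meshram, A.~Gopalan, and D.~Manjunath.
A hidden Markov restless multi-armed bandit model for playout recommendation systems. arXiv:1704.02894, 2017.

\bibitem{Minsky}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{PT}
C.~H. Papadimitriou and J.~N. Tsitsiklis.
The complexity of optimal queuing network control.
\emph{Mathematics of Operations Research}, 24(2):293--305, 1999.

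\bibitem{Whittle}
P.~Whittle.
Restless bandits: Activity allocation in a changing world.
\emph{Journal of Applied Probability}, 25(A):287--298, 1988.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:program}}
\label{app:program}

Every partial recursive function is computed by a machine with finitely many states and counters and two kinds of instruction \cite{Minsky}. The first kind increments a counter and jumps. The second decrements a counter and jumps if the counter is positive, and jumps elsewhere if it is zero. Take such a machine that, on input $\iota$, computes $\varphi_\iota(\iota)$ and then enters halting state number $\min\{1,\varphi_\iota(\iota)\}$. By inserting increments of a spare counter, we may assume that no instruction jumps to itself.

Name the states and counters by distinct primes, and let $J$ be a prime larger than any product of two of them. A configuration is encoded by the product of its state, each counter raised to its content, and an arbitrary power of $J$. Let $y_\iota$ encode the initial configuration. The lines are as follows.
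\begin{itemize}
\item A state $s$ that increments $c$ and jumps to $s'$ gives $(s,\,Jcs'/s)$.
\item A state $s$ that decrements $c$ and jumps to $s'$, or else jumps to $s''$, gives the consecutive lines $(sc,\,Js'/(sc))$ and $(s,\,Js''/s)$.
\item Halting state number $j$, named $s$, gives $H_j=(s,\,J/s)$.
\end{itemize}
All multipliers exceed $1$. Since $s'\ne s$, the second line of a pair fires only if the counter is zero. So each firing executes one instruction. Each pass through the list contains a firing until some $H_j$ removes the state prime, and after that nothing fires.
\qed

\subsection{Proof of Lemma~\ref{lem:urgent}}
\label{app:urgent}

The difference $g+\sigma-\mu_b(g)$ has the sign of $g-\tau_b$, where
\[
\tau_b=\kappa_ba_b-(1+\kappa_b)\sigma,\qquad 0<(1+\kappa_b)\sigma<1 .
\]
Suppose that the run has followed Table~\ref{tab:timers} so far, and let $y$ be the register at the start of the current round. Call an available timer \emph{fresh} if it is read at the next position and was armed at the latest visit to its arming position. Two timers are fresh at step $\ell+2$, and one is fresh at every other step.

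First consider an available timer that is not fresh. Its positions are at most three apart and $m\ge\ell+4$, so it was not used in the last $\ell$ moves. Hence $a_b$ is at least the sum of the last $\ell$ gaps. This also holds for a flag, which is not available until $\ell+1$ moves after frame $0$. Each of these gaps is at least $y/M$, because it belongs to the current round, the preceding round or the prehistory. Therefore
\[
\tau_b>\ell y/M^2-1=2My-1>My .
\]
All gaps in the table are at most $My$. So $\mu_b(g)>g+\sigma$ for all $g$ up to and including the claimed gap, and only fresh timers matter.

\emph{Steps other than $\ell+1$ and $\ell+2$.} The fresh timer has $a_b=y$, and $\kappa_by$ is the integer in the table. Since $\kappa_by-1<\tau_b<\kappa_by$, this gap is urgent.

\emph{Step $\ell+1$.} Here $\tau_b=\kappa y-1+1/(\nu M)$. Put $y'=\lfloor\kappa y\rfloor=\kappa y-\theta$. Then $0\le\theta\le1-1/\nu$, so $y'-1<\tau_b<y'$ and the gap $y'$ is urgent. Moreover, $\theta=0$ if and only if $\nu\mid y$.

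\emph{Step $\ell+2$.} The timers read by no and yes have $a_b=y'$ and $a_b=y+y'$ respectively. Put $k=\kappa$ for the first and $k=1+\kappa$ for the second. In both cases
\[
\tau_b=y-\frac{\theta}{k}-\Big(1+\frac1k\Big)\sigma,\qquad
\mu_b(y)=y-\frac{\theta}{1+k}.
\]
Since $k>2$ and $\sigma\le1/4$, we have $y-1<\tau_b<y$, so the urgent gap is $y$. If $\theta>0$, the timer read by no is the only minimiser. If $\theta=0$, the two tie and yes is urgent.

After step $\ell+4$ the last gap equals the new register, which completes the induction.
\qed

\subsection{Proof of Lemma~\ref{lem:waiting}}
\label{app:waiting}

Assume that $(BC+1)\epsilon^{1/D}<1/C$. After any history, let $W$ be the supremum of the future payoffs, discounted to the frame of the last move, and let $g_-$ be the last gap. We claim that
\begin{equation}
0\le W\le\epsilon^{g_-+1}.
\label{eq:W}
\end{equation}
Making no further move pays $0$. For the upper bound it suffices to treat finite continuations, and we use induction on their length. A continuation with first gap $g$ pays at most
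\begin{equation}
\gamma^g\big(BC\epsilon^{\mu(g)}-C^{-1}\epsilon^{g+\sigma}+\epsilon^{g+1}\big).
\label{eq:bound}
\end{equation}
All exponents in the bracket are positive multiples of $1/D$. So the bracket is at most $1$, and it is negative if $\mu(g)>g+\sigma$.

Suppose instead that $\mu(g)\le g+\sigma$. No available timer was used in the last move, so each has $a_b\ge g_-$. Thus $g_-\min_br_b\le\mu(g)\le2g$, and $Eg\ge2g_-\ge g_-+1$. Then \eqref{eq:bound} is at most $\gamma^g\le\epsilon^{g_-+1}$. This proves \eqref{eq:W}.

Now consider a history on the urgent run, with urgent choice $(g^*,e^*)$, and put $\mu^*=\mu(g^*)$. Let $Q(g,e)$ be the supremum of the payoffs of continuations that begin with $(g,e)$. Let $U_e$ be the sum of the coefficients of the timers in $T(e)$ that attain $\mu^*$. By \eqref{eq:W} and \eqref{eq:bound},
\begin{align*}
Q(g,e)&<0 &&(g<g^*),\\
Q(g^*,e)&=\gamma^{g^*}\epsilon^{\mu^*}\big(U_e+O(\epsilon^{1/D})\big),\\
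Q(g,e)&\le\gamma^{g^*}\epsilon^{\mu^*}(BC+1)\epsilon &&(g>g^*).
\end{align*}
We used that $\mu$ is increasing and that $\mu^*\le g^*+\sigma-1/D$. The implied constant depends only on $B$ and $C$.

Urgency and admissibility give $U_{e^*}\ge1/C$, and $U_{e^*}\ge U_e+1/C$ for $e\ne e^*$. For all small $\epsilon$, uniformly in the history and the input, the urgent choice is therefore strictly better than stopping and than every other choice. Since the discounted remainder tends to zero, the urgent run attains the supremum. Any other run loses a positive amount at its first deviation.
\qed

\subsection{Proof of Lemma~\ref{lem:calendar}}
\label{app:calendar}

Draw the slots by level and offset, identifying $(k,d)$ with $(k+1,0)$. An increment of $d$ or $d+1$ raises the level by one and the offset by zero or one. The routes consist of segments of constant offset and diagonal segments, whose ends have both coordinates divisible by $S$. Routes split only at levels $0$ and $S$, and join only at levels $4S$ and $5S$. Distinct parallel segments at a common level are at least $S$ apart. An increment that passes between a constant segment and a diagonal one starts or ends at their common point. This gives part 2.

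Two route slots are less than $S/2$ apart only on the two branches near a split or a join. They are adjacent exactly one level after a split or one level before a join. Stations and refresh intervals lie at levels where all route offsets are multiples of $S$, and they have length at most $\Lambda\le S/10$. This gives part 3.

No two consecutive levels carry stations or refresh intervals. So a slot of a station, of a refresh interval, or of the padding after a split has no open slot $d$ or $d+1$ before it. A slot of the padding before a join has no open slot $d$ or $d+1$ after it. This gives part 1.
\qed

\subsection{Proof of Lemma~\ref{lem:pacing}}
\label{app:pacing}

For $a>0$ let $\Psi(\tau)=\beta^\tau(a-2^{-\tau})$, with $\Psi(\infty)=0$. Then
\[
\Psi(\tau+1)-\Psi(\tau)=\beta^\tau\big((1-\beta/2)2^{-\tau}-(1-\beta)a\big).
\]
The bracket is strictly decreasing in $\tau$. If $G=\{k,k+1\}$, choose $a$ so that it vanishes at $k$. If $G=\{k\}$, choose a rational $a$ so that it is positive at $k-1$ and negative at $k$. Then $\Psi$ attains its maximum $v>0$ exactly on $G$. By unimodality, $f=v-\Psi$ is bounded away from zero outside $G$.

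Take $q=1/2$, $c=-1/2$ and $h=a-v$. A play after delay $\tau$ earns $a-v-2^{-\tau}$. So the discounted reward in slot $s_{i+1}$ is
\[
v\beta^{s_i}-v\beta^{s_{i+1}}-\beta^{s_i}f(s_{i+1}-s_i).
\]
This expression is $0$ when $s_{i+1}=\infty$. Summing over $i$ gives the stated formula. Finally, multiply $h,c,v,f$ by a large integer.
\qed

\subsection{Proof of Lemma~\ref{lem:tolls}}
\label{app:tolls}

Consider a frame $n\ge1$. Each ladder item other than a timer was last played in its refresh interval in frame $n-1$. The last play of the spacer in frame $n-1$ is determined by the position at which the walker enters frame $n$. So the base reward depends only on the route taken in frame $n$.

Let $Y_\omega(q_0)$ be the part of the base reward that does not come from toll items, when route $\omega$ is taken. Write $R^{(\omega)}$ for the value $R_j$ of the toll item of route $\omega$. That item is played only at its own station and in its refresh interval. Its contribution has the form $R^{(\omega)}X_\omega(q_0)$ if another route is taken, and $R^{(\omega)}(X_\omega(q_0)-\Delta_\omega(q_0))$ if route $\omega$ is taken.

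The functions $X_\omega,Y_\omega,\Delta_\omega$ are polynomials with rational coefficients that do not involve the toll values. Moreover, $\Delta_\omega(0)=\beta^{t_\omega}$, where $t_\omega$ is the route slot following the toll station, counted from the start of the frame. For a rational number $Z$ put
\[
R^{(\omega)}=\frac{Z+Y_\omega(q_0)}{\Delta_\omega(q_0)}.
\]
The base reward is then $\sum_\omega R^{(\omega)}X_\omega(q_0)-Z$ on every route.

At $q_0=0$, as $Z\to\infty$, we have $R^{(1)}\to\infty$ and
\[
R^{(\omega+1)}/R^{(\omega)}\to\beta^{-(t_{\omega+1}-t_\omega)}\ge\beta^{-3d}>\Gamma .
\]
Fix $Z$ so large that part 1 holds strictly for the toll items at $q_0=0$. By continuity, parts 1 and 2 hold for every sufficiently small rational $q_0>0$.
\qed

\subsection{Proof of Lemma~\ref{lem:standard}}
\label{app:standard}

Fix an optimal playlist from $x(y)$.

\paragraph{Metronomes and walker.}
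Call a delay of one of these items \emph{bad} if it is not in the item's set $G$. We include the delay that follows the last play before $t_0$. Suppose that there is a bad delay, let the earliest one start in slot $t$, and put $t'=t-2d-2$. We claim that some playlist without bad delays agrees with ours up to slot $t'$.

If $t'<t_0$, any standard playlist will do. Otherwise, note that the metronomes occupy exactly their closed slots up to slot $t$. So the plays of the walker up to slot $t$ are in open slots. By Lemma~\ref{lem:calendar}, those up to slot $t-d-1$ lie on a concatenation of routes. They include its first play after $t'$. We can therefore continue the walker along routes after $t'$, keep the metronomes in their slots, and play the spacer elsewhere. This proves the claim.

By Lemma~\ref{lem:pacing}, the new playlist gains at least $\Theta\beta^t$ on the metronomes and the walker. It loses at most $2F\beta^{t'}/(1-\beta)$ on the fillers. By \eqref{eq:Theta} this contradicts optimality. So there is no bad delay. The metronomes occupy their slots, and by Lemma~\ref{lem:calendar} the walker follows a concatenation of routes.

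\paragraph{Cold rewards.}
Define the \emph{cold reward} of a play of a filler by changing its warmth as follows.
\begin{itemize}
\item The brake has warmth $0$.
\item A timer has warmth $0$ at its first play in a cluster, and its true warmth at later plays in that cluster. As an exception, a flag has its true warmth in slot $t_0$.
\item Any other filler has warmth $1$ if it was played in the preceding slot, and $0$ otherwise.
\end{itemize}
By \eqref{eq:S}, the bound $\epsilon^\sigma\le\zeta$ and Lemma~\ref{lem:tolls}, the cold and true rewards of a play differ by at most $\zeta$.

Suppose that ladder item $j$ is played $k\ge1$ times in a block after $t_0$, first in slot $t_1$. For a timer, count the plays in the whole cluster instead. The discounted cold reward of these plays is at most
\begin{equation}
\beta^{t_1}R_j(w_k-\eta_j),
\label{eq:streak}
\end{equation}
with equality if they are consecutive. The bracket is at most $-\frac12\beta^{L_j-1}$ if $k<L_j$, and at least $\frac12\beta^{L_j-1}$ if $k\ge L_j$. In the first case \eqref{eq:streak} is at most $-2\delta R_j\beta^t$, where $t$ is the first slot of the block containing $t_1$.

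A cluster with two blocks leaves at most seven slots to the fillers, while timers have thresholds of at least nine. If a timer is played in both blocks, assign half of its cold reward to each. With this convention, the following holds for every block of length $L$ that starts at $t>t_0$. Each ladder item $j$ that is played in the block and has $L_j>L$ contributes at most $-\delta R_j\beta^t\le-2\beta^t$.

\paragraph{One block.}
We show that a nonstandard filling of such a block loses at least $\beta(1-\beta)\beta^t$ in cold reward.

For $L\le2$ the standard filling earns at least $-\beta^{t+1}$, and a filling with a ladder item earns at most $-2\beta^t$. It remains to compare fillings by the spacer and the brake, in units of $\beta^t$. For $L=1$ they earn $0$ and $-1$. For $L=2$ the standard filling earns $-\beta$, and the other three earn $-2\beta$, $-1$ and $-1-\beta$.

For $L\ge3$ let $j$ be the standard item. If it is a timer, the block is alone in its cluster. The standard filling earns $\beta^tR_j(w_L-\eta_j)$. In any other filling, \eqref{eq:streak} shows that item $j$ earns at most $\beta^tR_j\max\{0,w_{L-1}-\eta_j\}$, which is smaller by at least $\delta R_j\beta^t$. The lower ladder items earn at most $\Lambda R_{j-1}\beta^t$ in total, and every other item contributes at most $0$. Since $\delta R_j\ge2\Lambda R_{j-1}$, the loss is at least $\beta^t$.

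In slot $t_0$ the flags have cold reward $1$ and all other fillers have cold reward at most $0$. So the same bound holds there, with either flag regarded as standard.

\paragraph{The whole playlist.}
Suppose that the first nonstandard block starts in slot $t$. Keep the metronomes and the walker, and refill this block and all later ones in the standard way. The cold reward rises by at least $\beta(1-\beta)\beta^t$. Nothing changes before slot $t$, so the true reward rises by at least
\[
\Big(\beta(1-\beta)-\frac{2\zeta}{1-\beta}\Big)\beta^t>0 .
\]
This contradicts optimality.
\qed

\subsection{Proof of Lemma~\ref{lem:value}}
\label{app:value}

By Lemma~\ref{lem:pacing}, the metronomes and the walker earn the same total in all standard playlists from $x(y)$. So do the fillers in the rest of frame $0$. By Lemma~\ref{lem:tolls}, the base rewards of the later frames are constant too. What remains are the terms $cx$ at the plays of the brake and at the first play of a timer in a block.

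Let timer $b$ begin a block in slot $nP+t$, and let its previous play be in slot $n'P+t'$, where $0\le t,t'<P$. Its term is
\[
\beta^{nP+t}c_bq_b^{(n-n')P+t-t'-1}=\gamma^nu_b\,\epsilon^{r_b(n-n')},
\qquad u_b=c_b\beta^tq_b^{t-t'-1}.
\]
Since $n-n'=a_b+g$, this is its term in \eqref{eq:payoff}. In the same way, the brake contributes $-\gamma^nu\epsilon^{g+\sigma}$ with $u=\beta^t\lambda^{D(t-t'-1)}$.

For the first use of the flag that began the playlist, the formula holds with $n'=0$ and $t'=t_0$. Had that flag not begun the playlist, its warmth in slot $t_0+1$ would have been $q_b\xi$ instead of $1$. Its coefficient would then be multiplied by $q_b\xi\in[\beta^2/2,1)$. No other term depends on the first flag.

It remains to check admissibility. We always have $t,t'<7Sd$, $c_b\ge1$ and $\beta\le\lambda^D\le q_b<1$. So all coefficients lie in $[1/C,C]$. If $b$ is not a flag, then $t$ and $t'$ both lie at level $k_b=2S+4b$, and hence
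\[
c_b\beta^{(k_b+2)d}\le u_b\le c_b\beta^{(k_b-1)d}.
\]
If $b$ is read by yes and $b'$ is read by no, then $k_{b'}\ge k_b+4$ by our numbering. By \eqref{eq:S}, $u_b/u_{b'}\ge\beta^{-d}c_b/c_{b'}\ge2$.
\qed

\end{document}
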